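# Triangular systems without parametric cancellation

Claude

*Autonomous unpublished manuscript*

**Summary.** A path in a directed acyclic graph shows that a dependence is possible, but the dependence may be absent because several paths cancel. We give a condition on the individual regressions which excludes this for all graphs. It applies to variables with finitely many ordered levels and positive probabilities. For a binary response it requires the probability of level 0 to be strictly decreasing and log-supermodular in the parents; with more levels, related requirements are placed on the conditional distribution function. Every system of such regressions has exactly the independences of its graph. This includes every noisy-OR network with parameters strictly between 0 and 1. For binary variables there is a converse. Take a family of regressions in which each parent has an effect at all levels of the others, and which contains all marginal distributions, all increasing one-parent regressions and some regression on several parents. It excludes cancellation if and only if all its members satisfy the condition, or all do so after the two levels are interchanged. Finally, for binary systems satisfying the condition, bounds on the probabilities, the direct effects and the number of parents suffice for uniformly consistent estimation of the Markov equivalence class.

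*Keywords*: Chain graphs; Directed acyclic graphs; Faithfulness; Noisy-OR networks; Total positivity; Uniform consistency

## 1. Introduction

### 1.1. *Induced edges and induced dependences*

Let the nodes $N=(1,\ldots,d)$ of a directed acyclic graph be ordered so that the parents $\mathrm{par}_i$ of node $i$ lie in $\{i+1,\ldots,d\}$. Variables $Y_1,\ldots,Y_d$ form a triangular system over this parent graph if their joint density is

$$f_N=\prod_{i=1}^d f_{i|\mathrm{par}_i}. \tag{1}$$

We call each factor a regression.

Wermuth and Cox (2004) showed how to compute the independences which equation (1) implies after any grouping or reordering of the variables. The remaining pairs are the edges of an induced graph, and one would like to read each such edge as a dependence. Their theorem 4 justifies this, under a completeness condition, for some members of a family of distributions. For other members the contributions of several paths may cancel. A distribution which has only the independences implied by its graph is called faithful.

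It does not help merely to make all effects positive. Take three binary variables with arrows $3\to2$, $3\to1$ and $2\to1$. Let $\mathrm{pr}(Y_1=1|y_2,y_3)$ be $1/5$, $1/2$ or $4/5$ according as $y_2+y_3$ is 0, 1 or 2. This is a logistic regression with positive coefficients. Conditioning on either level of $Y_1$ multiplies the odds ratio of $Y_2$ and $Y_3$ by $16/25$. If their marginal odds ratio is $25/16$, then $2\perp\!\!\!\perp3\,|\,1$ in spite of the arrow between them.

Suppose instead that $Y_1$ has a noisy-OR regression (Pearl, 1988),

$$\mathrm{pr}(Y_i=0\,|\,y)=\theta_0\prod_{j\in\mathrm{par}_i}\theta_j^{\,y_j},\qquad 0<\theta_0,\theta_j<1. \tag{2}$$

Conditioning on $Y_1=0$ now leaves the odds ratio unchanged, so no choice of parameters gives the independence. We ask which families of regressions behave like this in every graph and for every conditioning set.

Theorem 1 gives a class of regressions for ordinal variables, all combinations of which are faithful. The class contains model (2) and has non-empty interior among all conditional probability tables. Theorem 2 shows that, for the binary families described in the summary, this class and its mirror image are the only possibilities. Theorem 3 bounds from below the dependence that is due to a single path without collision nodes, whatever other paths are present.

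Earlier results are mainly of two kinds. Those of the first kind hold for all graphs but not for all parameter values. Faithfulness holds almost everywhere in Gaussian and multinomial systems (Spirtes *et al.*, 1993; Meek, 1995) and is topologically typical in nonparametric ones (Boeken *et al.*, 2024). However, near-cancellation can occupy much of the parameter space (Uhler *et al.*, 2013) and obstructs uniform consistency (Robins *et al.*, 2003). It is therefore usually excluded by an assumption on the joint distribution, as by Kalisch and Bühlmann (2007).

Results of the second kind hold for all parameter values but for restricted graphs. They cover binary and Gaussian trees (Becker *et al.*, 2000) and the concentration graphs of totally positive distributions (Fallat *et al.*, 2017). A totally positive joint distribution cannot be faithful to a graph in which two non-adjacent nodes have a common child. We impose total positivity on conditional *distribution functions* instead, and this permits arbitrary parent graphs.

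### 1.2. *Outline of the paper*

Section 2 contains terminology and Section 3 defines the class of regressions. Section 4 derives a strict correlation inequality, from which faithfulness is obtained in Section 5. The converse is proved in Section 6 and the lower bound in Section 7. Section 8 gives consequences for induced chain graphs and for estimation.

## 2. Terminology for graphs and for positive functions

### 2.1. *Separation in parent graphs*

Let $i$ and $k$ be distinct nodes outside a set $C$. Discard all nodes except $i$, $k$, those of $C$ and their ancestors, and let $M$ be the set of remaining nodes outside $C$. Join two nodes of $M$ if one is a parent of the other, or if they have a common child in $C$. Then $C$ *separates* $i$ and $k$ if they are not connected in this undirected graph.

This is the criterion of Lauritzen *et al.* (1990), except that parents of a node in $M$ need not be joined because they are already connected through it. It is equivalent to $d$-separation and to the edge matrix criterion (Marchetti and Wermuth, 2009). Two sets are separated by $C$ if all pairs taken from them are, and they are then independent given $C$ in every system (1). To prove faithfulness it therefore suffices to show that every non-separated pair is dependent.

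### 2.2. *Total positivity and interactions*

Let $H$ be a strictly positive function of several coordinates, each ranging over a finite set $\{0,1,\ldots,m\}$. Write $e_j$ for a unit step and $\Delta_j$ for the forward difference in coordinate $j$. The quantities $\Delta_j\Delta_k\log H(x)$, for $j\ne k$, are its *cross-differences*. Coordinates $j$ and $k$ *interact* in $H$ if their cross-difference is non-zero somewhere.

We call $H$ *totally positive* if all its cross-differences are non-negative. This is equivalent to $H(x)H(x')\le H(x\wedge x')H(x\vee x')$; see Karlin and Rinott (1980). The property is preserved under fixing coordinates, under setting coordinates equal and under products. A pair interacts in a product of totally positive functions if and only if it interacts in one of the factors.

Split the coordinates into sets $a$ and $b$. There is no interaction between $a$ and $b$ if and only if $H$ factorizes as $H_a(x_a)H_b(x_b)$. For totally positive $H$ this can be checked at four corners. With $0$ and $\top$ denoting all lowest and all highest levels, $H$ factorizes if and only if

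$$H(0_a,0_b)\,H(\top_a,\top_b)=H(0_a,\top_b)\,H(\top_a,0_b). \tag{3}$$

To see this, choose increasing paths of unit steps from $0_a$ to $\top_a$ and from $0_b$ to $\top_b$. The logarithm of the ratio of the two sides of equation (3) telescopes into a sum of non-negative cross-differences. Any given cross-difference between $a$ and $b$ occurs in this sum for suitable paths.

*Lemma 1* (summing over one coordinate). Let $\phi(t,x)$ be totally positive, with $t$ a single coordinate, and let $w_t\ge0$ be weights, not all 0. Then $\Phi(x)=\sum_tw_t\phi(t,x)$ is totally positive. If $\Delta_j\Delta_k\log\Phi(x)=0$ at some $x$, then, on the set of $t$ with $w_t>0$,

(a) $\Delta_j\Delta_k\log\phi(t,x)=0$ and

(b) at least one of $\Delta_j\log\phi(t,x)$ and $\Delta_k\log\phi(t,x)$ is constant in $t$.

*Proof.* The ratios $r_t=\phi(t,x+e_j)/\phi(t,x)$ and $r'_t=\phi(t,x+e_k)/\phi(t,x)$ are non-decreasing in $t$. Give $t$ probabilities proportional to $w_t\phi(t,x)$. Then

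$$\frac{\Phi(x+e_j+e_k)}{\Phi(x)}\ \ge\ E(rr')\ \ge\ E(r)E(r')=\frac{\Phi(x+e_j)\,\Phi(x+e_k)}{\Phi(x)^2}.$$

Equality in the first step gives (a). Equality in the second, which is Chebyshev's inequality, gives (b). □

## 3. Competitive regressions

### 3.1. *Definition and examples*

From now on $Y_i$ has levels $0,1,\ldots,m_i$, with $1\le m_i<\infty$, and all conditional probabilities are positive. For a regression $f(t|y)$ of a response with highest level $m$ on parents $y$, write $F(t|y)=\sum_{s\le t}f(s|y)$. We call the regression *competitive* if

(C1) for $t<m$, the ratio $F(t|y)/F(t+1|y)$ is strictly decreasing in each parent,

(C2) $\Delta_j\Delta_k\log F(t|y)\ge0$ for all $t$ and $y$ and all distinct parents $j$ and $k$, and

(C3) whenever a cross-difference in (C2) vanishes for $t=0$, it also vanishes for $t=1$.

A regression without parents is competitive, and fixing some parents of a competitive regression leaves it competitive. By (C1) and (C2), $F(t|y)$ is totally positive in $(t,y)$. Multiplying the ratios in (C1) shows that it is strictly decreasing in each parent for $t<m$.

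For a binary response (C3) is automatic, because $F(1|y)=1$. The definition then says that

$$\mathrm{pr}(Y=0\,|\,y)\ \text{ is strictly decreasing and totally positive in } y. \tag{4}$$

Thus each parent reduces the chance of remaining at level 0, and its proportional effect is not strengthened by raising another parent.

Model (2) satisfies condition (4). For any number of levels, further examples are

$$F(t|y)=F_0(t)^{\Lambda(y)},$$

where $F_0$ is a distribution function with positive probabilities, and $\Lambda$ is positive and strictly increasing with $\Delta_j\Delta_k\Lambda\le0$ for $j\neq k$. If these last inequalities are strict, all sufficiently close probability tables are competitive too. The class therefore has non-empty interior.

### 3.2. *Reweighting the response*

The weak form of the next lemma is a known property of the reversed hazard rate order (Shaked and Shanthikumar, 2007). We need the strict form.

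*Lemma 2* (decreasing weights). Let $f$ be competitive and let $h_0\ge\cdots\ge h_m>0$. Under probabilities proportional to $h_tf(t|y)$, the mean of any non-decreasing, non-constant function of $t$ is strictly increasing in each parent.

*Proof.* Put $\omega_t=F(t|y)/F(t+1|y)$ and $R_t=\sum_{s\le t}h_sf(s|y)/F(t|y)$. Then $R_0=h_0$, $R_t\ge h_{t+1}$ and

$$R_{t+1}=h_{t+1}+\omega_t(R_t-h_{t+1}).$$

By induction each $R_t$ is non-increasing in $y$. Under the new probabilities, the odds of a level at most $t$ against level $t+1$ are $\omega_tR_t/\{(1-\omega_t)h_{t+1}\}$, which is strictly decreasing in each parent. Hence the new distribution function satisfies (C1). It is therefore strictly decreasing in each parent for every $t<m$, and the claim follows. □

## 4. Summing over responses

### 4.1. *Removing one node*

The key step is that summing over a competitive response preserves total positivity and cannot break a connection.

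*Lemma 3* (removal of a response). Let $f(t|x)$ be a competitive regression whose parents are among the coordinates of $x$. Let $H(t,x)$ be totally positive and non-increasing in $t$, and put

$$H^*(x)=\sum_tf(t|x)H(t,x).$$

(a) $H^*$ is totally positive.

(b) Let $H$ be non-increasing in $x_j$. Then so is $H^*$. If in addition $H$ depends on $x_j$, or if $H$ depends on $t$ and $j$ is a parent, then $H^*$ depends on $x_j$.

(c) Let $H$ depend on $t$, and let the coordinates of $x$ be split into sets $a$ and $b$ with no interaction between them in $H^*$. Then there is no interaction between them in $H$. Moreover, one of the two sets contains all parents and all coordinates that interact with $t$ in $H$.

*Proof.* Separate the two roles of $x$ by putting

$$G(x,x')=\sum_tf(t|x)H(t,x')=\sum_tw_t(x')F(t|x), \tag{5}$$

where $w_t(x')=H(t,x')-H(t+1,x')\ge0$ for $t<m$ and $w_m(x')=H(m,x')>0$. Then $H^*(x)=G(x,x)$.

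The difference $\Delta_t\log H$ is non-positive and is non-decreasing in $x'$. Hence, if $H$ depends on $t$, it does so at $x'=0$, and

$$w_t(0)>0\quad\text{for some }t<m. \tag{6}$$

For (a), consider the three kinds of cross-difference of $G$. Those within $x'$ are non-negative by lemma 1 applied to the first sum in equation (5). Those within $x$ are non-negative by lemma 1 applied to the second sum. For the mixed ones, $G(x,x'+e_k)/G(x,x')$ is the mean of the non-decreasing function

$$t\mapsto H(t,x'+e_k)/H(t,x') \tag{7}$$

under probabilities proportional to $H(t,x')f(t|x)$. By lemma 2 it is non-decreasing in $x$. Thus $G$ is totally positive, and so is $H^*$.

For (b), equation (5) shows that $G$ is non-increasing in both $x_j$ and $x'_j$. If $H(t,x+e_j)<H(t,x)$ for some $t$ and $x$, then

$$H^*(x+e_j)\le G(x,x+e_j)<H^*(x).$$

If $H$ depends on $t$ and $j$ is a parent, inequality (6) gives $H^*(e_j)\le G(e_j,0)<H^*(0)$.

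For (c), put both copies of each coordinate of $G$ on the side, $a$ or $b$, to which that coordinate belongs. The four corners in equation (3) lie on the diagonal $x=x'$. Hence all cross-differences of $G$ between the two sides vanish.

Lemma 1, part (a), applied to the first sum in equation (5), now shows that $a$ and $b$ do not interact in $H$. Therefore $H=H_a(t,x_a)H_b(t,x_b)$.

Suppose that $j\in a$ and $k\in b$, and that each of them is a parent or interacts with $t$. Up to symmetry there are three cases.

(i) Both interact with $t$. By the factorization of $H$, we can choose $x'_a$ and $x'_b$ separately so that neither $\Delta_j\log H(t,x')$ nor $\Delta_k\log H(t,x')$ is constant in $t$. This contradicts lemma 1, part (b).

(ii) Coordinate $j$ is a parent and $k$ interacts with $t$. Choose $x'$ so that function (7) is not constant. By lemma 2, the cross-difference of $G$ in $x_j$ and $x'_k$ is positive, a contradiction.

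(iii) Both are parents. At $x'=0$ the second sum in equation (5) has at least two positive weights, by inequality (6). By (C1), both $\Delta_j\log F(t|x)$ and $\Delta_k\log F(t|x)$ are strictly increasing in $t$. This again contradicts lemma 1, part (b). □

### 4.2. *Removing all nodes*

*Lemma 4* (strict correlation inequality). Let $Y$ be a triangular system with node set $M$ and competitive regressions. Let $H(y,s,s')$, with $s,s'\in\{0,1\}$, be totally positive and non-increasing in $y$, and put $Z(s,s')=E\{H(Y,s,s')\}$. Form an undirected graph on $M\cup\{s,s'\}$ by joining each parent to its child and joining each pair that interacts in $H$.

(a) If $s$ and $s'$ are not connected, then $\det Z=0$.

(b) If they are connected, and $H$ depends on $y_v$ for every childless node $v$, then $\det Z>0$.

*Proof.* In case (a), both $H$ and the distribution of $Y$ factorize between the component of $s$ and the rest. Hence $Z$ has rank 1.

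For (b) we use induction on the size of $M$. If $M$ is empty, then $Z=H$, and $s$ and $s'$ interact. Otherwise sum over a childless node $v$, replacing $H$ by $H^*$. This leaves $Z$ unchanged.

By lemma 3, parts (a) and (b), $H^*$ is totally positive and non-increasing in the remaining variables of $Y$. It depends on every node which is now childless, since such a node was either childless before or a parent of $v$.

It remains to check that $s$ and $s'$ are still connected. If not, let $a$ be the component of $s$ in the new graph and let $b$ be the rest. By lemma 3, part (c), $v$ can be added to one of these sets so that no edge of the old graph joins the two. This contradicts the assumption. □

For noisy-OR systems, which are directed percolation models, the underlying weak inequality is known: given $Y_C=0$, the remaining variables are non-negatively correlated (van den Berg and Kahn, 2001; van den Berg *et al.*, 2006). Lemma 4 covers the larger competitive class and decides when the inequality is strict. Part (c) of lemma 3 is akin to the singleton transitivity of totally positive distributions (Fallat *et al.*, 2017).

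## 5. Dependences induced by competitive systems

The stratum $Y_C=0$ is not enough. Under model (2), a common response observed at level 0 induces no dependence between its parents, whereas at level 1 it induces a negative dependence (Wellman and Henrion, 1993). Some variables in $C$ may therefore have to be set to 1, and this brings in contributions of both signs. We choose these variables so that they lie in series. Their contributions then multiply and cannot cancel.

*Theorem 1* (absence of parametric cancellation). Let a triangular system of variables with finitely many ordered levels have positive, competitive regressions. If $C$ does not separate $i$ and $k$, then there is a level combination $z\in\{0,1\}^C$, with $\nu$ entries equal to 1 say, such that

$$(-1)^\nu\,\mathrm{cov}(Y_i,Y_k\,|\,Y_C=z)>0. \tag{8}$$

In particular the system is faithful to its parent graph.

*Proof.* Discard nodes as in Section 2.1; this leaves the other regressions unchanged. Let $M$ be as defined there. For $c\in C$, let $P_c$ be the set of parents of $c$ in $M$, and let $K_c$ be the set of all pairs in $P_c$. By assumption, $i$ and $k$ are connected in the undirected graph formed by the arrows within $M$ and the edge sets $K_c$.

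*Step 1: choice of $z$.* Visit the nodes of $C$ in an order in which parents precede children. When $c$ is reached, the levels of its parents in $C$ have been fixed. Write $F_c(t|y)$ for its distribution function at these levels, and let $E_c\subseteq K_c$ be the set of pairs that interact in $F_c(0|y)$.

Try replacing the contribution $K_c$ to the current graph by $E_c$. If $i$ and $k$ remain connected, make the replacement and put $z_c=0$. Otherwise keep $K_c$ and put $z_c=1$.

Let $S=\{c:z_c=1\}$. In the final graph $i$ and $k$ are connected. Replacing $K_c$ by $E_c$ for any one $c\in S$ disconnects them, because it did so when $c$ was visited and no edge has been added since.

*Step 2: the nodes of $S$ lie in series.* Let $\Gamma$ be the graph on $M$ formed by the arrows and the sets $E_c$ for all $c\in C$. Put $P_i=\{i\}$ and $P_k=\{k\}$. Define an auxiliary graph on $S\cup\{i,k\}$ by joining $c$ and $c'$ if some component of $\Gamma$ meets both $P_c$ and $P_{c'}$.

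By step 1, $i$ and $k$ are connected in the auxiliary graph, and deleting any node of $S$ disconnects them. A shortest path from $i$ to $k$ therefore contains all of $S$, and it has no chords. Hence the auxiliary graph is itself a path,

$$i=c_0,\ c_1,\ \ldots,\ c_\nu,\ c_{\nu+1}=k.$$

*Step 3: factorization along the path.* For $s\in\{0,1\}$ define $h_r(s,y)=F_{c_r}(s|y)$ for $1\le r\le\nu$. At the two ends put

$$h_0(0,y)=m_i+1-y_i,\qquad h_{\nu+1}(0,y)=m_k+1-y_k,\qquad h_0(1,y)=h_{\nu+1}(1,y)=1.$$

Each $h_r$ is totally positive and non-increasing in $y$. In it, $s$ interacts with exactly the nodes of $P_{c_r}$, and $h_r(0,y)$ is strictly decreasing in each of them. For $1\le r\le\nu$, the pairs of nodes interacting in $h_r(0,y)$ are those of $E_{c_r}$. By (C3), no other pair interacts in $h_r(1,y)$.

Let $E^z$ denote expectation in the triangular system on $M$ obtained by fixing all parents in $C$ at the levels $z$. Its regressions are competitive. Put

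$$Z(s_0,\ldots,s_{\nu+1})=E^z\Big\{\prod_{r=0}^{\nu+1}h_r(s_r,Y)\prod_{c\in C\setminus S}F_c(0|Y)\Big\}.$$

We apply lemma 4 to two of the arguments at a time, holding the others fixed.

Take first two arguments $s_r$ and $s_{r'}$ which are not consecutive. Whatever the values of the others, the graph in lemma 4 is contained in $\Gamma$ together with the edges from $s_r$ to $P_{c_r}$ and from $s_{r'}$ to $P_{c_{r'}}$. By step 2 the two arguments are not connected, so they do not interact in $Z$.

Take next $s_r$ and $s_{r+1}$, with the others fixed at 0. Now all edges of $\Gamma$ are present, and the two arguments are connected. A node without children in $M$ is $i$, $k$ or a parent of a node in $C$, so the integrand depends on it. Hence this cross-difference of $Z$ is positive.

It follows that the multilinear polynomial $\log Z$ contains only a constant, linear terms and the products $s_rs_{r+1}$, and that each product has a positive coefficient. Equivalently,

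$$Z=\prod_{r=0}^{\nu}T_r(s_r,s_{r+1}),\qquad \det T_r>0, \tag{9}$$

for some $2\times2$ matrices $T_r$.

*Step 4: the covariance.* Let $R$ be the $2\times2$ matrix with entries

$$R(s,s')=E\{h_0(s,Y)\,h_{\nu+1}(s',Y)\,1(Y_C=z)\}$$

in the original system. Then

$$\det R=\mathrm{pr}(Y_C=z)^2\,\mathrm{cov}(Y_i,Y_k|Y_C=z).$$

In equation (1), a node $c\in C\setminus S$ contributes the factor $F_c(0|y)$, and a node $c\in S$ contributes $F_c(1|y)-F_c(0|y)$. With $J=\mathrm{diag}(-1,1)$, equation (9) therefore gives

$$R=T_0JT_1J\cdots JT_\nu .$$

Taking determinants proves inequality (8). □

If all cross-differences in (C2) are positive at $t=0$, then $E_c=K_c$ and $z=0$. Zero covariance in this single stratum then implies separation, and hence independence in every stratum.

Under model (2) all $E_c$ are empty, so $z$ can be read off the graph. For example, take the arrows $4\to1\leftarrow5$, $5\to2\leftarrow6$ and $4\to3\leftarrow6$, with $C=\{1,2,3\}$. At $Y_C=(0,0,0)$ the variables $Y_4$ and $Y_6$ are independent, while at $(1,1,1)$ the two paths between them act in opposite directions. Visiting nodes 3, 2 and 1 in turn gives $z=(1,1,0)$. In this stratum the covariance is positive for all parameter values.

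We do not know whether (C3) can be dropped for responses with more than two levels.

## 6. Binary families which exclude cancellation

### 6.1. *A dichotomy*

In this section all variables are binary, and a regression is a function $p(y)=\mathrm{pr}(Y=1|y)$ with values in $(0,1)$. We call a family $\mathcal F$ of regressions *admissible* if

(a) in each member, changing any one parent changes $p$, at all levels of the other parents,

(b) it contains all regressions without parents and all strictly increasing regressions on one parent, and

(c) it contains at least one regression on two or more parents.

A system over $\mathcal F$ is a triangular system, over any parent graph, whose regressions all belong to $\mathcal F$.

*Theorem 2* (the two maximal families). For an admissible family $\mathcal F$, every system over $\mathcal F$ is faithful if and only if all members are strictly increasing in each parent and either

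(i) $1-p$ is totally positive for all $p\in\mathcal F$, or

(ii) $p$ is totally positive for all $p\in\mathcal F$.

*Proof.* In case (i) the regressions satisfy condition (4). In case (ii) they do so after the levels of every variable are interchanged. Theorem 1 thus gives sufficiency.

For necessity, suppose that all systems over $\mathcal F$ are faithful. Let $x$ consist of one or two binary inputs. Call $\psi(x)$ *derived* if it is the probability of level 1, given $x$, at some node of an acyclic network which is fed by these inputs and has its regressions in $\mathcal F$.

If the parents of a node are independent given $x$, its probability is the multilinear extension of its regression, evaluated at the probabilities of the parents. In particular, arguments of a regression can be held as nearly fixed as we wish by assigning them to new parentless nodes. Also, by (b), if $\psi$ is derived then so is $\alpha+\epsilon\psi$, whenever $\alpha,\epsilon>0$ and $\alpha+\epsilon<1$.

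*Step 1: balancing two derived functions.* Take a member of $\mathcal F$ with at least two parents, and hold all but two of them near level 0. For small $\alpha>0$ its multilinear extension $g$ satisfies

$$g(\alpha+u,\alpha+u')=g_0+g_1u+g_2u'+g_{12}uu',\qquad g_1g_2\ne0,$$

by (a). Given derived functions $\psi$ and $\psi'$, use separate networks for them. For small $\eta>0$ and $0<\tau<1$, the function

$$\psi_\tau=g\{\alpha+\eta\tau\psi,\ \alpha+\eta(1-\tau)\psi'\}$$

is then derived. Let $L$ be a linear functional which vanishes on constants. Then $L\psi_\tau$ tends to $\eta g_1L\psi$ as $\tau\to1$ and to $\eta g_2L\psi'$ as $\tau\to0$. If these limits have opposite signs, $L\psi_\tau=0$ for some $\tau\in(0,1)$.

*Step 2: all effects are positive.* Suppose that some member decreases in one parent at some levels of the others. Then both strictly increasing and strictly decreasing functions of one input are derived. With $L\psi=\psi(1)-\psi(0)$, we can thus arrange opposite signs in step 1. Taking the input as a parentless node gives a system in which a node is independent of one of its ancestors. This system is unfaithful. By (a), all members of $\mathcal F$ are therefore strictly increasing.

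*Step 3: combining violations of (i) and (ii).* Suppose that both (i) and (ii) fail. For a positive function $h$ of two binary inputs put

$$\mathrm{cr}(h)=\frac{h_{00}h_{11}}{h_{01}h_{10}},\qquad Lh=h_{00}+h_{11}-h_{01}-h_{10}.$$

Holding other arguments nearly fixed gives strictly increasing derived functions $\psi$ and $\psi'$ with $\mathrm{cr}(1-\psi)<1$ and $\mathrm{cr}(\psi')<1$. We claim that some derived function $\chi$ satisfies

$$\mathrm{cr}(\chi)<1\quad\text{and}\quad\mathrm{cr}(1-\chi)<1. \tag{10}$$

The identity

$$h_{00}h_{11}-h_{01}h_{10}=h_{00}\,Lh-(h_{10}-h_{00})(h_{01}-h_{00})$$

shows that $Lh\le0$ implies $\mathrm{cr}(h)<1$ whenever $h$ is strictly increasing, or strictly decreasing, in both inputs. Thus $\chi=\psi$ will do if $L\psi\le0$, and $\chi=\psi'$ will do if $L\psi'\ge0$. Otherwise $L\psi>0>L\psi'$. Since $g$ is strictly increasing by step 2, step 1 gives a strictly increasing $\chi$ with $L\chi=0$. This satisfies both inequalities (10).

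*Step 4: cancellation.* Give the node with probability $\chi$ a child $D$ such that

$$\mathrm{pr}(D=1|x)=\frac{u+\chi}{1+u+u'},\qquad \mathrm{pr}(D=0|x)=\frac{u'+1-\chi}{1+u+u'}.$$

By (b) this is possible for all $u,u'>0$. The ratios $\mathrm{cr}(u+\chi)$ and $\mathrm{cr}(u'+1-\chi)$ are continuous in $u$ and $u'$ respectively. They are below 1 at zero and tend to 1 at infinity. Hence $u$ and $u'$ can be chosen to give them a common value $\kappa<1$.

Finally let the input $X_2$ have no parents, and let $X_1$ be its child with odds ratio $1/\kappa$. The conditional odds ratio of $X_1$ and $X_2$ is then 1 at both levels of $D$. Thus $X_1\perp\!\!\!\perp X_2\,|\,D$ although the two nodes are adjacent, a contradiction. □

### 6.2. *Choice of link function*

*Corollary 1* (links which exclude cancellation). Let $G$ be an increasing bijection from an open interval $I$ onto $(0,1)$. Consider all binary regressions

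$$p(y)=G\Big(\alpha+\sum_j\beta_jy_j\Big),\qquad \beta_j>0,$$

whose linear predictor stays in $I$. All systems of such regressions are faithful if and only if $\log G$ or $\log(1-G)$ is convex on $I$.

*Proof.* The family is admissible. A continuous function $\phi$ on $I$ is convex if and only if

$$\phi(\alpha+\beta+\beta')+\phi(\alpha)\ge\phi(\alpha+\beta)+\phi(\alpha+\beta')$$

for all permitted $\alpha$ and all $\beta,\beta'>0$. Apply this to $\log(1-G)$ and $\log G$ in theorem 2. □

With positive coefficients, cancellation is therefore impossible for the noisy-OR model, $G(\eta)=1-e^{-\eta}$, for the model of constant relative risks, $G(\eta)=e^\eta$, and for the linear odds model, $G(\eta)=\eta/(1+\eta)$.

Cancellation is possible for the identity link. It is also possible for every link with $I=\mathbb R$, because a convex function which is bounded above on $\mathbb R$ is constant. This includes the logit, probit and complementary log–log links.

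## 7. Strength of induced dependences

Let $\mathcal P(\delta,\gamma)$ be the set of binary systems whose regressions satisfy condition (4) and

$$\delta\le p(y)\le1-\delta,\qquad \Delta_jp(y)\ge\gamma$$

for every parent $j$ and all levels of the other parents, where $\delta,\gamma>0$. For each parent graph this set is compact. By theorem 1, the conditional mutual information of every non-separated pair is therefore bounded below by a positive constant depending only on $d$, $\delta$ and $\gamma$.

A collision node on a path is one at which two arrows of the path meet head on. For paths without such nodes there is an explicit bound which does not involve $d$.

*Theorem 3* (lower bound from a single path). In a system in $\mathcal P(\delta,\gamma)$, let $i$ and $k$ be joined by a path of $\ell$ edges with no collision node and no node in $C$. Then

$$\mathrm{cov}(Y_i,Y_k\,|\,Y_C=0)\ \ge\ \delta^{|C|+2}\,(\gamma\delta^{|C|})^{\ell}.$$

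*Proof.* Fix all variables in $C$ at 0. The conditional density of the other variables is proportional to the product of their regressions and of $H=\prod_{c\in C}F_c(0|y)$. Sum over these variables in the order of their numbers, and let $H_v(t,x)$ be the function reached when node $v$ is next. Here $t$ is the level of $Y_v$ and $x$ holds the variables outside $C$ with larger numbers.

By lemma 3, $H_v$ is totally positive and non-increasing. It lies between $\delta^{|C|}$ and 1, being an average of values of $H$. Hence $\rho(x)=H_v(1,x)/H_v(0,x)$ is non-decreasing and lies in $[\delta^{|C|},1]$. With $p$ the regression at $v$,

$$Q_v(x)=\mathrm{pr}(Y_v=1\,|\,x,\,Y_C=0)=\frac{p\rho}{p\rho+1-p}.$$

The last expression increases in $\rho$, and its derivative in $p$ is at least $\rho$. Thus $Q_v$ is non-decreasing, lies in $[\delta^{|C|+1},1-\delta]$ and rises by at least $\gamma\delta^{|C|}$ when a parent of $v$ is raised.

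Generate the conditional distribution from independent uniform variables $U_v$ by $Y_v=1\{U_v>1-Q_v(x)\}$. Each $Y_v$ is then a non-decreasing function of the $U$s. The given path consists of two direction preserving paths, one possibly empty, from a node $j$ to $i$ and to $k$. Put $A(u)=E(Y_i|U_j=u)$ and $B(u)=E(Y_k|U_j=u)$.

Non-decreasing functions of independent variables have non-negative covariance (Harris, 1960). Applying this given $U_j$ shows that the required covariance is at least

$$\mathrm{cov}\{A(U_j),B(U_j)\}=\iint_{u<u'}\{A(u')-A(u)\}\{B(u')-B(u)\}\,du\,du'. \tag{11}$$

The integrand is non-negative. Take $u<\delta$ and $u'>1-\delta^{|C|+1}$, and compare the realizations with $U_j=u$ and $U_j=u'$, using the same values of all other $U$s. They are ordered, and they differ at $j$. Condition on everything generated before a node $v$. If the realizations differ at a parent of $v$, then they differ at $v$ with probability at least $\gamma\delta^{|C|}$.

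Applying this along each of the two paths shows that the integrand in equation (11) is at least $(\gamma\delta^{|C|})^\ell$ on a set of area $\delta^{|C|+2}$. □

## 8. Using the results

### 8.1. *Induced chain graphs*

In the chain graphs of Wermuth and Cox (2004), each pair of nodes has a conditioning set which is fixed by the chain components and the type of graph. The pair is joined in the induced graph precisely when that set does not separate it. Theorem 1 thus has the following immediate consequence.

*Corollary 2* (induced edges are dependences). Under the assumptions of theorem 1, every edge of every induced multivariate regression, blocked concentration or concentration regression chain graph corresponds to a conditional dependence.

The assumptions concern one regression at a time. They do not involve the paths of the graph, and they continue to hold if any regression is replaced by another competitive one.

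A faithful distribution also inherits the intersection, composition and singleton transitivity properties of separation. These are the properties that Wermuth (2012) requires of traceable regressions. They hold here for every member of the class and for all its margins.

### 8.2. *Uniformly consistent recovery of the graph*

For binary variables write $\pi(a)=\mathrm{pr}(Y_a=0)$, with $\pi(\emptyset)=1$, and put

$$D_{ik|C}=\pi(C\cup\{i,k\})\,\pi(C)-\pi(C\cup\{i\})\,\pi(C\cup\{k\}).$$

This equals $\pi(C)^2\,\mathrm{cov}(Y_i,Y_k|Y_C=0)$. Let $\hat D_{ik|C}$ be the same expression in sample proportions.

For given $\delta$, $\gamma$ and $q$, put $\lambda=\gamma^2\delta^{5q+2}$. Call $C\subseteq N\setminus\{i,k\}$ a *sample separator* of $i$ and $k$ if $|C|\le q$ and $\hat D_{ik|C}<\lambda/2$. Join two nodes if they have no sample separator. If $i$ and $k$ are not joined but have a common neighbour $j$, declare $i\to j\leftarrow k$ if some sample separator of $i$ and $k$ omits $j$. The reduction to edges and unshielded triples follows Spirtes *et al.* (1993) and Ramsey *et al.* (2006).

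*Corollary 3* (uniform consistency). Take $n$ independent observations on all $d$ variables of a system in $\mathcal P(\delta,\gamma)$ in which each node has at most $q$ parents. The procedure recovers the Markov equivalence class of the parent graph with probability at least

$$1-2d^{\,q+2}\exp(-n\lambda^2/32).$$

*Proof.* There are at most $d^{\,q+2}$ non-empty sets $a$ with $|a|\le q+2$. By the inequality of Hoeffding (1963), with the stated probability all the corresponding $\pi(a)$ are estimated with error less than $\lambda/8$. Then $|\hat D-D|<\lambda/2$ throughout.

Since $\pi(C)\ge\delta^{|C|}$, theorem 3 gives $D_{ik|C}\ge\lambda$ whenever $|C|\le q$ and a path of at most two edges, without a collision node, joins $i$ and $k$ and avoids $C$. Thus adjacent nodes have no sample separator. Also, a common neighbour which is not a common child belongs to every sample separator.

If $i<k$ are not adjacent, then $D_{ik|C}=0$ for $C=\mathrm{par}_i$. This set is therefore a sample separator, and it contains no common child of $i$ and $k$.

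Hence the adjacencies and the unshielded collision nodes are found correctly. These determine the equivalence class (Verma and Pearl, 1990). □

For fixed $\delta$, $\gamma$ and $q$, a sample size of order $\log d$ suffices, with no bound on the number of children of a node. The lower bound on induced dependences, which has to be assumed in Gaussian systems, follows here from the strength of the single arrows.

## References

Becker, A., Geiger, D. and Meek, C. (2000) Perfect tree-like Markovian distributions. In *Proc. 16th Conf. Uncertainty in Artificial Intelligence*, pp. 19–23.

van den Berg, J., Häggström, O. and Kahn, J. (2006) Some conditional correlation inequalities for percolation and related processes. *Random Struct. Algorithms*, **29**, 417–435.

van den Berg, J. and Kahn, J. (2001) A correlation inequality for connection events in percolation. *Ann. Probab.*, **29**, 123–126.

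Boeken, P., Forré, P. and Mooij, J. M. (2024) Are Bayesian networks typically faithful? *Preprint*, arXiv:2410.16004.

Fallat, S., Lauritzen, S., Sadeghi, K., Uhler, C., Wermuth, N. and Zwiernik, P. (2017) Total positivity in Markov structures. *Ann. Statist.*, **45**, 1152–1184.

Harris, T. E. (1960) A lower bound for the critical probability in a certain percolation process. *Proc. Camb. Phil. Soc.*, **56**, 13–20.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Am. Statist. Ass.*, **58**, 13–30.

Kalisch, M. and Bühlmann, P. (2007) Estimating high-dimensional directed acyclic graphs with the PC-algorithm. *J. Mach. Learn. Res.*, **8**, 613–636.

Karlin, S. and Rinott, Y. (1980) Classes of orderings of measures and related correlation inequalities: I, multivariate totally positive distributions. *J. Multiv. Anal.*, **10**, 467–498.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N. and Leimer, H.-G. (1990) Independence properties of directed Markov fields. *Networks*, **20**, 491–505.

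Marchetti, G. M. and Wermuth, N. (2009) Matrix representations and independencies in directed acyclic graphs. *Ann. Statist.*, **37**, 961–978.

Meek, C. (1995) Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conf. Uncertainty in Artificial Intelligence*, pp. 411–418.

Pearl, J. (1988) *Probabilistic Reasoning in Intelligent Systems*. San Mateo: Morgan Kaufmann.

Ramsey, J., Spirtes, P. and Zhang, J. (2006) Adjacency-faithfulness and conservative causal inference. In *Proc. 22nd Conf. Uncertainty in Artificial Intelligence*, pp. 401–408.

Robins, J. M., Scheines, R., Spirtes, P. and Wasserman, L. (2003) Uniform consistency in causal inference. *Biometrika*, **90**, 491–515.

Shaked, M. and Shanthikumar, J. G. (2007) *Stochastic Orders*. New York: Springer.

Spirtes, P., Glymour, C. and Scheines, R. (1993) *Causation, Prediction, and Search*. New York: Springer.

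Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013) Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, **41**, 436–463.

Verma, T. and Pearl, J. (1990) Equivalence and synthesis of causal models. In *Proc. 6th Conf. Uncertainty in Artificial Intelligence*, pp. 220–227.

Wellman, M. P. and Henrion, M. (1993) Explaining "explaining away". *IEEE Trans. Pattern Anal. Mach. Intell.*, **15**, 287–292.

Wermuth, N. (2012) Traceable regressions. *Int. Statist. Rev.*, **80**, 415–438.

Wermuth, N. and Cox, D. R. (2004) Joint response graphs and separation induced by triangular systems. *J. R. Statist. Soc.* B, **66**, 687–717.
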